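# The Price of Robust Instrumental Variable Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Allele scores and Ivy (Kuang et al., 2020) compress many instrumental variable (IV) candidates into one summary of a latent binary instrument $z$. Their guarantees exclude invalid candidates that are correlated with $z$. We ask how strong a summary can be if it must remain valid *whichever* $s$ of the $m$ candidates are invalid. Over all conditionally independent candidate models, the best possible strength is

$$\exp\Big(-\big(\tfrac32+o(1)\big)\big(\pi^2m\arcsin^2\!\sqrt{s/m}\,\big)^{1/3}\Big)$$

as $s\to\infty$, uniformly in $m>s$. Robust summaries therefore exist far beyond the majority rule, but their variance is exponential in $s^{1/3}$, however many candidates are collected and however accurate they are. If all candidates may affect the outcome through interactions of order at most $s$, no estimator avoids this cost. If instead at least one candidate is valid, the cost comes from committing to a single summary. We give a polynomial-time estimator that needs $O(m^2\log m)$ samples for $m$ weak candidates, and we show that this is minimax optimal.

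## 1 Introduction

Instrumental variables make it possible to estimate the effect of a risk factor $x$ on an outcome $y$ despite unobserved confounding. In Mendelian randomization, the analyst usually has many weak genetic candidates, some of which may be invalid. A common response has two phases: *synthesize* one summary from the candidates without looking at $y$, then *estimate* the effect with that summary as the instrument.

Kuang et al. (2020) gave the first phase a probabilistic basis. Their method, Ivy, models the candidates as noisy views of a latent binary IV $z$ and samples $z$ from its posterior. It discards invalid candidates under the assumption that they are independent of $z$. Their experiments and their closing counterexample show that this assumption matters. An invalid candidate that tracks $z$ can look exactly like a valid one during synthesis.

A summary could still be protected against such candidates without detecting them, by making it uncorrelated with everything that they might do to the outcome. We ask how much of $z$ survives this protection. Earlier work on interaction instruments (Sun et al., 2023; Guo et al., 2022; Zhang et al., 2025) assumes that enough signal survives. In the latent IV model the amount can be determined. Specifically,

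- We find the largest strength of a summary that tolerates any $s$ invalid candidates, including the leading constant in the exponent, for every ratio $s/m$ (Theorem 1).
- For $s=1$ and a balanced Ising model, we find the exact ceiling. It is about 13% of the strength of $z$ itself (Theorem 2).
- We show that the ceiling binds every estimator when all candidates may have direct effects of interaction order at most $s$ (Proposition 1).
- When one unknown candidate is valid, we give an estimator that is superpolynomially more accurate than any single summary, with a matching minimax lower bound (Theorem 3).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Background

### 2.1 IV Synthesis

Let $w=(w_1,\dots,w_m)$ be the candidates and let $P$ be the law of $(z,w)$. A *summary* is a function $h(w)$ chosen without reference to the outcome. A randomized summary can be replaced by its conditional mean given $w$, which has the same covariances with the data and no larger variance. Let $\mathcal J_s$ be the span of all functions that depend on at most $s$ candidates.

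**Definition 1.** A summary $h$ is *$s$-robust* if $\mathrm{Cov}(h,g)=0$ for all $g\in\mathcal J_s$. Its *strength* is $\mathrm{str}(h)=\mathrm{Cov}(h,z)^2/\mathrm{Var}(h)$, or $0$ if $h$ is constant.

Robustness is necessary to avoid false discoveries. Suppose that $h$ is correlated with some $g(w_S)$, where $|S|\le s$ and $|g|\le1$. An outcome with conditional mean $g(w_S)$ is then correlated with $h$, even though $x$ has no effect on it.

**Example 1.** Take three binary candidates with $P(z,w)\propto e^{zL}$, where $L=\theta(w_1+w_2+w_3)$ and $\theta>0$. Since $P(w)\propto\cosh L$, the summary $h=w_1w_2w_3/\cosh L$ is orthogonal to every function of two candidates. Its covariance with $z$ is proportional to $\tanh3\theta-3\tanh\theta\neq0$. It is therefore a usable instrument even when a majority of the candidates is invalid.

### 2.2 Effect Estimation

We use the linear Wald ratio, which is the sample version of $\mathrm{Cov}(h,y)/\mathrm{Cov}(h,x)$. Kuang et al. use a ratio of logistic coefficients. For a binary summary the two numerators vanish together, so both ratios need Definition 1.

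## 3 Robust IV Synthesis

### 3.1 Problem Setup

The latent IV $z\in\{-1,1\}$ has law proportional to $e^{\theta_zz}$. Each candidate takes values in an arbitrary finite set. Given $z=\pm1$, the candidates are independent with positive mass functions $P_j^\pm$. A clique of dependent candidates, as allowed in Ivy, counts as one vector-valued candidate. The posterior mean of $z$ is

$$f(w)=\tanh L,\qquad L=\theta_z+\sum_j\ell_j(w_j),\qquad \ell_j=\tfrac12\log(P_j^+/P_j^-).$$

The *Ising case* is the conditionally independent model of Kuang et al., in which $w_j\in\{-1,1\}$ and $\ell_j=\theta_jw_j$. It is *balanced* if $\theta_z=0$.

**Notation.** Norms and distances are in $L^2(P)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Inputs and Outputs.** We observe $n$ independent copies of $(w,x,y)$ and estimate the causal effect $\alpha\in[-1,1]$. Unless stated otherwise, $x,y\in\{-1,1\}$.

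### 3.2 Assumptions

There is an unknown set $S$ of at most $s<m$ invalid candidates such that

$$\mathbb E[x\mid z,w]=\beta z+g_x(w_S),\qquad \mathbb E[y-\alpha x\mid z,w]=g_y(w_S).\tag{1}$$

Here $\beta\ne0$, and the functions $g_x,g_y$ are arbitrary. Invalid candidates may thus be correlated with $z$, interact with each other, and affect both $x$ and $y$.

We treat $P$ as known. This strengthens our impossibility results. For our positive results, it idealizes a large reference panel of candidates.

Under (1), an $s$-robust summary of positive strength gives a consistent Wald ratio. For centered $h$, its asymptotic variance is

$$\frac{\mathbb E[h^2(y-\alpha x-\mathbb Eg_y)^2]}{\beta^2\,\mathbb E[hz]^2}\ \ge\ \frac{\min_w\mathrm{Var}(y-\alpha x\mid w)}{\beta^2\,\mathrm{str}(h)}.\tag{2}$$

Since $\mathbb E[hz]=\mathbb E[hf]$, the strongest $s$-robust summary is the residual of $f$ after projection onto $\mathcal J_s$. Its strength is

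$$\mathrm{str}_s(P)=\mathrm{dist}^2(f,\mathcal J_s)=\mathrm{dist}^2(z,\mathcal J_s)-\mathbb E\,\mathrm{sech}^2L.\tag{3}$$

We write $\mathrm{str}^*(m,s)$ for the supremum of (3) over all models with $m$ candidates.

### 3.3 Algorithmic Framework

We will compare the best summary with the following estimator for the Ising case. It keeps one instrument for every pair of candidates and lets the outcome choose among them.

**Algorithm 1 (Pairwise Synthesis).**

**Step 1: Synthesize an IV for Each Pair.** For $i\ne j$, let $D_{ij}=\sum_{w_i,w_j}w_iw_jf(w)$, which is a function of the other candidates. Set

$$h_{ij}(w)=w_iw_j\,\mathrm{sgn}(D_{ij})\,\frac{\min_{w_i,w_j}\cosh L}{\cosh L}.$$

**Step 2: Estimate the Causal Effect.** With $\hat{\mathbb E}$ denoting the sample mean, output

$$\hat\alpha\in\operatorname*{argmin}_{a\in[-1,1]}\ \min_i\ \max_{j\ne i}\ \big|\hat{\mathbb E}[h_{ij}(y-ax)]\big|.$$

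The instrument $h_{ij}$ is valid if *either* $i$ or $j$ is valid. A valid candidate therefore gives a whole row of instruments that agree on $\alpha$. Every other row shares an entry with that row, so no row can agree on a different value. The algorithm takes $O(nm^2)$ operations, followed by $m$ convex piecewise linear minimizations in one variable.

### 3.4 Theoretical Analysis

**Strength of the Best Robust Summary.** Define

$$\Lambda=m\arcsin^2\!\sqrt{s/m},\qquad \kappa=\tfrac32(\pi^2\Lambda)^{1/3}.$$

**Theorem 1.** *For all $1\le s<m$,*

$$c\,s^{-7/6}e^{-\kappa}\ \le\ \mathrm{str}^*(m,s)\ \le\ e^{-\kappa+Cs^{1/6}}.$$

*The lower bound is achieved in the Ising case with all $\theta_j=(\pi^2\Lambda)^{1/6}/\sqrt m$.*

**Remark.** We have $s\le\Lambda\le\pi^2s/4$. The exponent $\kappa$ moves smoothly from about $3.22\,s^{1/3}$, when almost all candidates are valid, to about $4.35\,s^{1/3}$, when almost none are. There is no transition at 50%. An unlimited supply of valid candidates improves only the constant.

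The intuition for the cube root is as follows. Suppose that the candidates carry total information $\tau$ about $z$, which is $\sum_j\tanh^2\theta_j$ in the Ising case. The posterior is uncertain with probability about $e^{-\tau/2}$, which penalizes large $\tau$. Where it is uncertain, order-$s$ interactions fit it with squared error about $e^{-\pi\sqrt{\Lambda/\tau}}$, which penalizes small $\tau$. The best compromise is

$$\kappa=\min_{\tau>0}\big(\tau/2+\pi\sqrt{\Lambda/\tau}\big),\qquad\text{attained at }\tau=(\pi^2\Lambda)^{1/3}.\tag{4}$$

If candidates form cliques of size at most $d$ and invalid ones are counted individually, the upper bound applies at the level of cliques with $\lfloor s/d\rfloor$ in place of $s$.

**One Invalid Candidate.** Let $\mathrm{mmse}(\lambda)=\mathbb E\,\mathrm{sech}^2(\lambda+\sqrt\lambda N)$, where $N$ is standard normal.

**Theorem 2.** *In the balanced Ising case, with $\lambda=\sum_j\sinh^2\theta_j$,*

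$$\mathrm{str}_1(P)\le\frac1{1+\lambda}-\mathrm{mmse}(\lambda).$$

*For each $\lambda$, equality is approached by equal $\theta_j$ as $m\to\infty$.*

Numerically, the right side peaks at about $0.13$, near $\lambda=4$. It tends to zero as $\lambda\to\infty$. Candidates that recover $z$ almost perfectly, the most favorable case for ordinary synthesis, admit only weak robust summaries.

**Application to Interaction Instruments.** An $s$-robust summary also remains valid when $g_y$ is any element of $\mathcal J_s$, so that no candidate need be valid. For these violations, the cost in Theorem 1 cannot be avoided.

**Proposition 1.** *Fix $P$ and $0<\beta\le1/2$. Allow any $g_y\in\mathcal J_s$ in (1), and allow real $y$ with $\mathrm{Var}(y\mid w)\le1$. For every estimator there is such a model in which, with probability at least $1/3$,*

$$|\hat\alpha-\alpha|\ge c\min\big\{1,\ (n\beta^2\,\mathrm{str}_s(P))^{-1/2}\big\}.$$

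**Causal Effect Estimation Error.** We return to (1) in its hardest case, $s=m-1$. Let $\gamma=\min_{i\ne j}\mathbb E[h_{ij}z]$. Let $P_m$ be the balanced Ising model with all $\theta_j=m^{-1/2}$, in which the candidates are individually weak but jointly informative.

**Theorem 3.** *Consider the Ising case with $m\ge3$ and all $\theta_j\neq0$, and assume (1) with $s=m-1$.*

*(i) We have $\gamma>0$. With probability at least $1-\eta$, Algorithm 1 satisfies*

$$|\hat\alpha-\alpha|\le\frac4{|\beta|\gamma}\sqrt{\frac{2\log(2m^2/\eta)}n}.$$

*Under $P_m$, we have $\gamma\ge c/m$.*

*(ii) Let $P=P_m$, $m\ge C$ and $0<\beta\le1/2$. For every estimator there is a model satisfying (1) in which, with probability at least $1/3$,*

$$|\hat\alpha-\alpha|\ge c\min\Big\{1,\ \frac m\beta\sqrt{\frac{\log m}n}\Big\}.$$

The minimax squared error under $P_m$ is thus of order $\min\{1,\,m^2\log m/(\beta^2n)\}$. By (2) and Theorem 1, the asymptotic variance of any robust summary carries a factor of at least $\exp(4.3\,m^{1/3})$ for large $m$, in place of $m^2\log m$. This includes the multiply robust instruments of Sun et al. (2023).

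## 4 Conclusion

A summary of a latent IV can tolerate any number of invalid candidates short of all of them, at a cost that follows a sharp cube-root law. Consulting the outcome reduces that cost to a polynomial. Our analysis assumes a constant effect and a known candidate model. It leaves open the second-order term in Theorem 1 and the minimax rate for $s<m-1$.

## References

- Z. Guo, H. Kang, T. Cai and D. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B*.
- Z. Guo, M. Zheng and P. Bühlmann (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.
- E. Hille (1940). Contributions to the theory of Hermitian series II. *Trans. AMS*.
- H. Kang, Y. Lee, T. Cai and D. Small (2022). Two robust tools for inference about causal effects with invalid instruments. *Biometrics*.
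- H. Kang, A. Zhang, T. Cai and D. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*.
- Z. Kuang, F. Sala, N. Sohoni, S. Wu, A. Córdova-Palomera, J. Dunnmon, J. Priest and C. Ré (2020). Ivy: instrumental variable synthesis for causal inference. arXiv:2004.05316.
- L. Mandelstam and I. Tamm (1945). The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Phys. USSR*.
- H. Roozbehani and Y. Polyanskiy (2019). Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.
- T. Schramm and A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- B. Sun, Z. Liu and E. Tchetgen Tchetgen (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika*. arXiv:2110.10615.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
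- J. Yang et al. (2026). Robust and adaptive causal inference under model uncertainty. arXiv:2612.37937.
- D. Zhang, M. Yao, Z. Liu and B. Sun (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.

# Appendix

## A Related Work

### A.1 Overview

In linear models, identification with invalid IVs commonly rests on a majority or a plurality of valid ones (Kang et al., 2016; Guo et al., 2018). Kang et al. (2022) and Yang et al. (2026) obtain valid inference when a single instrument or model is correct, but their confidence sets need not shrink to a point. Algorithm 1 shares their idea of allowing for every choice of the valid candidate. It adds instruments that force these choices to agree.

Several of our tools have precedents. The quantity (3) is the gap between a low-degree error, in the sense of Schramm and Wein (2022), and the Bayes error. The factor $e^{-\pi\sqrt{\Lambda/\tau}}$ is a discrete analogue of the decay of Hermite coefficients of functions analytic in a strip (Hille, 1940). The cosine bound in Lemma 3 is a form of the inequality of Mandelstam and Tamm (1945). The channel comparison behind Theorem 2 is the extremality of the binary symmetric channel found by Roozbehani and Polyanskiy (2019). The testing lower bounds use standard methods (Tsybakov, 2009).

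### A.2 Method Comparison

**Multiply Robust G-Estimation.** Sun et al. (2023) is the closest work. Their moment functions are exactly the centered $s$-robust summaries. They derive an efficiency bound for regular estimators, assuming that some such function is correlated with $x$. They also observe that efficiency falls as robustness rises. Theorem 1 determines the rate of this fall for latent IV models. Theorem 3 shows that leaving their class of moments gives a superpolynomial gain, with a finite-sample guarantee that is uniform over the invalid effects.

**Identification by Nonlinearity.** Guo et al. (2022) use the residual of a nonlinear first stage as an instrument, and Zhang et al. (2025) use interactions among independent candidates. The projection in (3) is the population form of this idea. To our knowledge, the largest possible size of that residual under a latent IV had not been studied.

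## B Extended Theoretical Results

### B.1 Auxiliary Lemmas for Theorem 1

Put

$$Q_j=\tfrac12(P_j^++P_j^-),\qquad t_j=\tanh\ell_j,\qquad \tau_j=\mathbb E_{Q_j}t_j^2<1,\qquad \tau=\sum_j\tau_j.$$

Then $P_j^\pm=(1\pm t_j)Q_j$ and $\mathbb E_{Q_j}t_j=0$. Since $\mathrm{sech}\,L=2\sqrt{P(z=1\mid w)P(z=-1\mid w)}$, Jensen's inequality gives

$$\mathbb E\,\mathrm{sech}\,L=\mathrm{sech}\,\theta_z\prod_j\mathbb E_{Q_j}\sqrt{1-t_j^2}\ \le\ e^{-\tau/2}.\tag{5}$$

With $H(\xi)=\sinh(\pi\xi/2)$, we use the classical sine transform

$$\tanh u=\int_0^\infty\frac{\sin\xi u}{H(\xi)}\,d\xi.\tag{6}$$

The first lemma removes the high frequencies from (6). Its error is concentrated near $u=0$, which lets us gain the factor in (5).

**Lemma 1.** *For $0<\epsilon\le1$, let*

$$T(u)=\int_0^\infty e^{-\epsilon^2H(\xi)^2}\,\frac{\sin\xi u}{H(\xi)}\,d\xi.$$

*Then $|\tanh u-T(u)|\le C\epsilon e^{-|u|/2}$, and $\|f-T(L)\|^2\le C\epsilon^2e^{-\tau/2}$.*

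*Proof.* The function $F=(1-e^{-\epsilon^2H^2})/H$ is odd and entire, and

$$\tanh u-T(u)=\frac1{2i}\int_{\mathbb R}F(\xi)e^{i\xi u}\,d\xi.$$

On the strip $|\mathrm{Im}\,\xi|\le1/2$, we have $\mathrm{Re}\,H^2=(\mathrm{Re}\cosh\pi\xi-1)/2\ge-1/2$. Hence $|F|\le3\min\{|H|^{-1},\epsilon^2|H|\}$ there, and we may move the contour to $\mathrm{Im}\,\xi=\mathrm{sgn}(u)/2$. On that line, $|e^{i\xi u}|=e^{-|u|/2}$ and $|H|^2=\cosh(\pi\,\mathrm{Re}\,\xi)/2$. Splitting the integral where $|H|=1/\epsilon$ gives $\int|F|\le C\epsilon$. The second claim follows from $e^{-|L|}\le\mathrm{sech}\,L$ and (5). ∎

Next we control very informative candidate values. Let $\tilde\ell_j$ be $\ell_j$ clipped to $[-s,s]$, and let $\tilde L=\theta_z+\sum_j\tilde\ell_j$.

**Lemma 2.** *We have $\|T(L)-T(\tilde L)\|^2\le C\tau e^{-s}$. If $|\theta_z|\le s$, then also $\|\tilde L\|\le Cs(1+\tau)$.*

*Proof.* Lemma 1 gives $|T(u)-z|^2\le Ce^{-zu}$ for $z=\pm1$. Therefore

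$$\|T(L)-T(\tilde L)\|^2\le C\sum_j\mathbb E\big[(e^{-zL}+e^{-z\tilde L})\,\mathbf 1\{|\ell_j|>s\}\big].$$

Consider the contribution of $z=1$, the other being symmetric. Each expectation factors over the candidates. The prior contributes $P(z=1)e^{-\theta_z}\le1$.

For $k\ne j$, both $e^{-\ell_k}$ and $e^{-\tilde\ell_k}$ are at most $(1+e^{-2\ell_k})/2$, because $e^{-s}\le1/2$. This upper bound has mean $1$ under $P_k^+$.

On $\{|\ell_j|>s\}$, both $P_j^+e^{-\ell_j}$ and $P_j^+e^{-\tilde\ell_j}$ are at most $2e^{-s}Q_j$. For $\ell_j<-s$ this uses $P_j^+e^{-\ell_j}=P_j^-e^{\ell_j}$. Finally, $Q_j(|\ell_j|>s)\le\tau_j/\tanh^21$. Summing over $j$ proves the first claim.

For the second, note that $|\tilde\ell_j-t_j|\le\int_0^{|\tilde\ell_j|}\tanh^2u\,du\le st_j^2$. Under $P_j^\pm$, the variable $\tilde\ell_j$ thus has mean at most $Cs\tau_j$ in absolute value and variance at most $Cs^2\tau_j$. Conditional independence finishes the proof. ∎

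The last lemma shows that frequencies below about $\sqrt{\Lambda/\tau}$ lie almost entirely in $\mathcal J_s$.

**Lemma 3.** *Let $0<\delta\le1/2$ and $\xi\ge0$ satisfy $(\xi+\pi)\sqrt\tau\le(1-\delta)\sqrt\Lambda$. Then*

$$\mathrm{dist}(\sin\xi\tilde L,\ \mathcal J_s)\le\delta^{-1}\exp\big(-\delta^2\Lambda/2+4\sqrt{s\tau}\big).$$

*Proof.* Let $a=\arcsin\sqrt{s/m}$ and $b=(1-\delta)a$. Write $e^{i\xi\tilde\ell_j}=\varphi_j+u_j$, where $\varphi_j$ is the mean under $Q_j$. Put $v_j=\mathbb E_{Q_j}|u_j|^2=1-|\varphi_j|^2$.

We first bound the average of the $v_j$. Let $Y_j=\min\{\xi|\tilde\ell_j|,\pi\}$. A minimum is at most any convex combination, and $|\ell|\,\mathrm{sech}\,\ell\le|\tanh\ell|$. Hence

$$Y_j^2\le t_j^2\pi^2+(1-t_j^2)\xi^2\ell_j^2\le(\pi^2+\xi^2)t_j^2,$$

so that $m^{-1}\sum_j\mathbb E_{Q_j}Y_j^2\le b^2$. We have $\cos\xi\tilde\ell_j\ge\cos Y_j$, and $u\mapsto\cos\sqrt u$ is convex and decreasing on $[0,\pi^2]$. Jensen's inequality gives $m^{-1}\sum_j\mathrm{Re}\,\varphi_j\ge\cos b$, and therefore

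$$m^{-1}\sum_jv_j\le\sin^2b.\tag{7}$$

Now let $G(\zeta)=\prod_j(\varphi_j+\zeta u_j)=\sum_k\zeta^kG_k$. The real and imaginary parts of $G_k$ lie in $\mathcal J_k$, and $e^{i\xi\tilde L}=e^{i\xi\theta_z}G(1)$. It suffices to bound $\sum_{k>s}\|G_k\|$.

Take $|\zeta|=r:=\tan a/\tan b$, which is at least $a/b\ge1+\delta$. Using $P_j^\pm=(1\pm t_j)Q_j$, $\mathbb E_{Q_j}t_j=0$ and $|u_j|\le2$, we get

$$\mathbb E_{P_j^\pm}|\varphi_j+\zeta u_j|^2\le1+(r^2-1)v_j+4r^2\sqrt{v_j\tau_j}.$$

Set $B=1+(r^2-1)\sin^2b=\cos^2b/\cos^2a$. Conditional independence, the AM–GM inequality, Cauchy–Schwarz and (7) give

$$\|G(\zeta)\|^2\le\big(B+4r^2\sin b\,\sqrt{\tau/m}\big)^m\le B^me^{8\sqrt{s\tau}}.$$

The last step uses $r^2/B=\sin^2a/\sin^2b$ and $\sin b\ge\frac12\sin a$. By weighted AM–GM,

$$r^{-2s}B^m=\Big[\Big(\frac{\sin b}{\sin a}\Big)^{\sin^2a}\Big(\frac{\cos b}{\cos a}\Big)^{\cos^2a}\Big]^{2m}\le\cos^{2m}(a-b)\le e^{-\delta^2\Lambda}.$$

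Cauchy's estimate gives $\|G_k\|\le r^{-k}\max_{|\zeta|=r}\|G(\zeta)\|$. Since $\sum_{k>s}r^{-k}\le r^{-s}/\delta$, the lemma follows. ∎

### B.2 Proof of Theorem 1

**Upper Bound.** We have $\mathrm{str}_s(P)\le\mathrm{Var}(z)=\mathrm{sech}^2\theta_z$, and $f$ is constant if $\tau=0$. So we may assume that $s$ exceeds a large absolute constant, that $|\theta_z|\le s$, and that $\tau>0$.

*Case 1: $\tau\le2\kappa+1$.* Then $\tau\le10s^{1/3}$. Choose

$$\delta=6s^{-1/6},\qquad \Xi=(1-\delta)\sqrt{\Lambda/\tau}-\pi,\qquad \epsilon=s/H(\Xi).$$

Since $\Xi\ge cs^{1/3}$, we have $\epsilon\le3se^{-\pi\Xi/2}\le1$. Also $\delta^2\Lambda/2\ge18s^{2/3}$ and $4\sqrt{s\tau}\le13s^{2/3}$. Lemma 3 therefore gives $\mathrm{dist}(\sin\xi\tilde L,\mathcal J_s)\le e^{-s^{2/3}}$ for all $0\le\xi\le\Xi$.

Split the integral defining $T(\tilde L)$ into three parts.

- The part with $\xi<e^{-s}$ has norm at most $e^{-s}\|\tilde L\|\le Cs^2e^{-s}$, by Lemma 2.
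- The part with $e^{-s}\le\xi\le\Xi$ lies within $Cse^{-s^{2/3}}$ of $\mathcal J_s$, because $\int_{e^{-s}}^\infty d\xi/H\le Cs$.
- The part with $\xi>\Xi$ has norm at most $Ce^{-s^2}$, by the choice of $\epsilon$.

Adding the errors from Lemmas 1 and 2 yields

$$\mathrm{str}_s(P)\le Cs^2\big(e^{-\pi\Xi-\tau/2}+e^{-2s^{2/3}}\big).$$

By (4), $\pi\Xi+\tau/2\ge(1-\delta)\kappa-\pi^2$. Since $\delta\kappa\le Cs^{1/6}$, the bound follows.

*Case 2: $\tau>2\kappa+1$.* Each $\tau_j$ is less than $1$, so some subset of the candidates has total information in $[2\kappa,2\kappa+1]$. Replace the other candidates by constants. This gives a model $P'$ with $m$ candidates, posterior mean $\tanh L'$, and a smaller space $\mathcal J_s'\subseteq\mathcal J_s$. By (3),

$$\mathrm{str}_s(P)\le\mathrm{dist}^2(z,\mathcal J_s)\le\mathrm{dist}^2(z,\mathcal J_s')=\mathrm{str}_s(P')+\mathbb E\,\mathrm{sech}^2L'.$$

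Case 1 bounds the first term. By (5), the second is at most $e^{-\kappa}$.

**Lower Bound.** Take the Ising case with $\sigma=(\pi^2\Lambda)^{1/6}$ and all $\theta_j=\theta=\sigma/\sqrt m$. Note that $\sigma\ge1$ and $\theta^2\le2$. Let $k$ be the least odd integer in $(s,m]$, and set $\theta_z=0$. If there is no such integer, let $k=m=s+1$ and set $\theta_z=\theta$. In both cases,

$$P(w)=\frac{2^{-m}\cosh L}{\cosh\theta_z\,\cosh^m\theta}\ge c\,2^{-m}e^{-\sigma^2/2}.$$

Here $\mathcal J_s$ is the space of polynomials of degree at most $s$. Parseval's identity for the uniform measure gives

$$\mathrm{str}_s(P)\ge c\,e^{-\sigma^2/2}\binom mk\hat f_k^{\,2},\qquad \hat f_k=2^{-m}\sum_wf(w)\,w_1\cdots w_k.\tag{8}$$

Insert (6) and substitute $u=\xi\theta$ to obtain

$$|\hat f_k|=\frac1\theta\Big|\int_0^\infty\sin^{k'}\!u\,\cos^{m-k}\!u\ K(u)\,du\Big|,\qquad K(u)=\frac1{H(u/\theta)}.$$

The exponent $k'$ is odd. It equals $k$ in the first case and $k+1$ in the second.

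Fold the integral onto $[0,\pi/2]$. With $e_0=(-1)^{m-k}$, this replaces $K$ by

$$\Phi(u)=\sum_{j\ge0}(-e_0)^j\big[K(j\pi+u)+e_0K(j\pi+\pi-u)\big].$$

If $e_0=-1$, all brackets are nonnegative. If $e_0=1$, then $\Phi$ is a sum of two alternating series with decreasing terms, so $\Phi(u)\ge K(u)-K(\pi+u)$. In either case,

$$\Phi(u)\ge K(u)-K(\pi-u)\ge e^{-\pi u/(2\theta)}\big(1-e^{-\pi(\pi/2-u)/\theta}\big)\ge0.$$

The folded integrand is nonnegative, so we may restrict it to a short window. Let $a'=\arcsin\sqrt{k/m}$ and $\rho=1/(4\sqrt m)$, and take $u\in[a'-2\rho,\,a'-\rho]$. Then $u\ge a'/2$ and $\sin(a'+u)\le2\sin a'\cos u$. Bounding the Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\sin^2a'\,\|\,\sin^2u)\le\frac{\sin^2(a'-u)\sin^2(a'+u)}{\sin^2u\,\cos^2u}\le64\rho^2=\frac4m.$$

By Stirling's formula, a $\mathrm{Binomial}(m,k/m)$ variable equals $k$ with probability at least $ck^{-1/2}$. Hence $\binom mk\sin^{2k}u\cos^{2(m-k)}u\ge ck^{-1/2}$ on the window. When $k'=k+1$, the extra factor $\sin u$ is at least $\sin(\pi/4)$. Since $\rho/\theta=1/(4\sigma)$, we conclude that

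$$\binom mk\hat f_k^{\,2}\ge c\,\sigma^{-4}k^{-1/2}e^{-\pi a'/\theta}.$$

Finally, let $a=\arcsin\sqrt{s/m}$. Then $\sin^2(a'-a)\le\sin^2a'-\sin^2a\le2/m$, so $a'/\theta\le(\sqrt\Lambda+3)/\sigma$. Substituting into (8) and using (4),

$$\mathrm{str}_s(P)\ge c\,s^{-7/6}\exp\big(-\sigma^2/2-\pi\sqrt\Lambda/\sigma\big)=c\,s^{-7/6}e^{-\kappa}.\qquad∎$$

### B.3 Proof of Theorem 2

Each $w_j$ equals $z\tanh\theta_j$ plus uncorrelated noise of variance $\mathrm{sech}^2\theta_j$. Linear regression gives $\mathrm{dist}^2(z,\mathcal J_1)=1/(1+\lambda)$. By (3), it remains to show that the Bayes error $\mathbb E\,\mathrm{sech}^2L$ is at least $\mathrm{mmse}(\lambda)$.

Replace the candidates one at a time by $Y_j=\sqrt{\lambda_j}\,z+N_j$, where $\lambda_j=\sinh^2\theta_j$ and the $N_j$ are independent standard normals. Condition on the other observations, and let $\rho$ be the resulting mean of $z$. Observing a sign that equals $z$ with probability $(1+t)/2$ leaves expected posterior variance

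$$\frac{(1-\rho^2)(1-t^2)}{1-\rho^2t^2},$$

which is concave and decreasing in $t^2$.

For $w_j$ we have $t^2=\lambda_j/(1+\lambda_j)$. For $Y_j$, the magnitude $|Y_j|$ is independent of $z$ and of the other observations, and its sign has $t=\tanh(\sqrt{\lambda_j}|Y_j|)$. The Bayes estimator is at least as good as the best linear one, so $\mathbb Et^2\ge\lambda_j/(1+\lambda_j)$. By Jensen's inequality, the replacement cannot increase the Bayes error.

After all replacements, $\sum_j\sqrt{\lambda_j}Y_j$ is sufficient and the error is $\mathrm{mmse}(\lambda)$. This proves the inequality. For equal $\theta_j$ with $m\sinh^2\theta_j=\lambda$, the central limit theorem gives $zL\Rightarrow\lambda+\sqrt\lambda N$, so equality holds in the limit. ∎

### B.4 Proof of Proposition 1

Let $p$ be the projection of $f$ onto $\mathcal J_s$, let $\phi$ be the standard normal density, and let $0<\delta\le1/4$. For $a,b\in[-1,1]$, define a density on $\{-1,1\}\times\mathbb R$ by

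$$q_{a,b}(x,y)=\tfrac12\phi(y)\big(1+\beta ax+\sqrt e\,\delta\beta b\sin y\big).$$

It has $\mathbb Ex=\beta a$, $\mathbb Ey=\delta\beta b$ and $\mathbb Ey^2=1$. The factor in parentheses is at least $1/4$, so the Fisher information for translation in $y$ is at most $C$.

In the first model, draw $(x,y)$ from $q_{z,z}$. Then $\alpha=\delta$ and $g_y=0$. In the second, draw from $q_{z,f}$ and add $\delta\beta(p-f)$ to $y$. Then $\alpha=0$ and $g_y=\delta\beta p\in\mathcal J_s$.

Given $w$, the two observed laws are $q_{f,f}$ and its translate by $\delta\beta(p-f)$. The squared Hellinger distance between the $n$-sample laws is therefore at most $Cn\delta^2\beta^2\,\mathrm{str}_s(P)$. Choose $\delta=c\min\{1,(n\beta^2\,\mathrm{str}_s(P))^{-1/2}\}$, so that their total variation distance is at most $1/3$. Any estimator then errs by at least $\delta/2$, with probability at least $1/3$, in one of the two models. ∎

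### B.5 Proof of Theorem 3

**Validity and Relevance of the Pair Instruments.** Since $P(w)\propto\cosh L$, the product $P(w)h_{ij}(w)$ is $w_iw_j$ times a function of the remaining candidates $w_{-ij}$. So $h_{ij}=h_{ji}$ is orthogonal to every function that omits $w_i$ or omits $w_j$. If $i$ or $j$ is valid, (1) gives

$$\mathbb E[h_{ij}(y-ax)]=(\alpha-a)\,\beta\,\mathbb E[h_{ij}z].\tag{9}$$

Moreover,

$$\mathbb E[h_{ij}z]=\mathbb E\Big[|D_{ij}|\min_{w_i,w_j}P(w_i,w_j\mid w_{-ij})\Big].$$

With $t=L-\theta_iw_i-\theta_jw_j$, the addition formula for $\tanh$ gives

$$|D_{ij}|=\frac{4\,|\sinh2t\ \sinh2\theta_i\ \sinh2\theta_j|}{\big(\cosh2t+\cosh2(\theta_i+\theta_j)\big)\big(\cosh2t+\cosh2(\theta_i-\theta_j)\big)}.$$

Since $m\ge3$, the variable $t$ is not identically zero, so $\gamma>0$.

Under $P_m$, the conditional probabilities above are at least $e^{-4/\sqrt m}/4$, and $|D_{ij}|\ge c/m$ when $1\le|t|\le2$. As $m\to\infty$, we have $t\Rightarrow z+N$. Thus $m\gamma$ is bounded below for large $m$, and it is positive for each remaining $m$.

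**Sampling Error.** Let $\epsilon=\sqrt{2\log(2m^2/\eta)/n}$. Since $|h_{ij}|\le1$, Hoeffding's inequality shows that, with probability at least $1-\eta$, all sample means of $h_{ij}x$ and $h_{ij}y$ are within $\epsilon$ of their expectations. We work on this event.

Let $i_0$ be valid. By (9), the objective in Step 2 is at most $2\epsilon$ at $(\alpha,i_0)$. It is therefore at most $2\epsilon$ at the minimizer $(\hat\alpha,\hat\imath)$. Apply (9) to a pair that contains both $\hat\imath$ and $i_0$. This gives $|\hat\alpha-\alpha|\,|\beta|\gamma\le4\epsilon$, which proves (i).

**Lower Bound.** Let $\theta=m^{-1/2}$ and

$$\delta=\min\Big\{\frac14,\ \frac m\beta\sqrt{\frac{\log m}{8n}}\Big\}.$$

Let $A_j$ average a function uniformly over the two values of $w_j$. For $j\ge2$, decompose $f=g+g_j+r_j$, where

$$g=A_1f,\qquad g_j=A_j(1-A_1)f,\qquad r_j=(1-A_j)(1-A_1)f.$$

Both $g$ and $g_j$ are bounded by $1$ in absolute value. Define models by

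$$\Pr(x,y\mid z,w)=\tfrac14(1+\beta zx+\delta\beta by),$$

with $b=g$ in model $0$ and $b=z-g_j$ in model $j$. All of them satisfy (1). In model $0$, we have $\alpha=0$ and candidate $1$ is valid. In model $j$, we have $\alpha=\delta$ and candidate $j$ is valid.

Given $w$ alone, the laws of $(x,y)$ are

$$q_0=\tfrac14(1+\beta fx+\delta\beta gy)\ge\tfrac1{16},\qquad q_j=q_0+\tfrac14\delta\beta r_jy.$$

It follows that

$$\mathbb E_0\big[q_jq_k/q_0^2\big]=1+\delta^2\beta^2\,\mathbb E[\omega r_jr_k],\qquad \omega=\sum_{x,y}\frac1{16q_0}\le4.$$

We next show that the $r_j$ are nearly orthogonal. Put $t=\theta\sum_{k\ge2}w_k$ and

$$\psi(u)=\tfrac14\big[\tanh(u+2\theta)-2\tanh u+\tanh(u-2\theta)\big].$$

Then $r_j=w_1w_j\psi(t-\theta w_j)$. Since $|\tanh''|\le1$ and $|\tanh'''|\le2$, we have $|\psi|\le\theta^2$ and $|\psi'|\le2\theta^2$. Hence

$$\mathbb E[\omega r_j^2]\le4/m^2,\qquad \Big|\sum_{j\ge2}r_j\Big|\le\theta(|t|+2).$$

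As $\mathbb Et^2\le2$, we get $\mathbb E[\omega(\sum_jr_j)^2]\le C/m$. The off-diagonal terms $\mathbb E[\omega r_jr_k]$ are all equal by symmetry, so each is at most $C/m^3$.

For $n$ samples, the $\chi^2$ divergence of the uniform mixture of models $2,\dots,m$ from model $0$ is therefore at most

$$\frac{e^{4n\delta^2\beta^2/m^2}}{m-1}+e^{Cn\delta^2\beta^2/m^3}-1\ \le\ \frac{\sqrt m}{m-1}+e^{C\log m/m}-1.$$

This tends to zero, so the total variation distance is at most $1/3$ for $m\ge C$. Any estimator then errs by at least $\delta/2$, with probability at least $1/3$, in one of these models. This proves (ii). ∎
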